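# BALSA: Balanced Samples for Approximate Frequent Itemset Mining in MapReduce

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampling frees Frequent Itemset mining from the size of the dataset, but it pays quadratically for accuracy. For a dataset of d-index $d$ (which is at most the longest transaction length), the standard sample for an $\varepsilon$-approximation with failure probability $\delta$ has size of order $n_0=(d+\ln(1/\delta))/\varepsilon^2$. The MapReduce algorithm PARMA shuffles $\Omega(d\ln(1/\delta)/\varepsilon^2)$ transactions.

We present BALSA, which gives the same guarantee with a smaller exponent. Let $d\ge 8$ and $\kappa=1/(1+d^{1/3})$. Each machine holds $O(n_0^{1-\kappa})$ transactions in memory, and $p\le\sqrt{n_0}$ machines shuffle $O(p^{\kappa}n_0^{1-\kappa})$ in total, with absolute constants. The saving over $n_0$ is unbounded once $\varepsilon\le2^{-\omega(d^{1/3})}$, whereas the earlier bounds known to us need $\varepsilon\le 2^{-\Omega(d)}$. Balancing the sample takes $4^d\,\mathrm{poly}(n_0)$ arithmetic operations. A polynomial-time variant mines a sample of size $O(n_0^{1-\kappa'})$ with $\kappa'=\Theta((d\ln^2d)^{-1/3})$. We also prove that no summary of size $d^{O(1)}\varepsilon^{-2+10/\log_2d}$ works for all accuracies and thresholds.

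**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications—*data mining*

**General Terms:** Algorithms, Theory

**Keywords:** MapReduce, Frequent Itemsets, Sampling, Discrepancy

## 1. INTRODUCTION

Finding the sets of items that occur together in many transactions is a basic task of data mining. On large inputs one often settles for an approximation, computed from a sample that fits in main memory. The size of the sample then determines the memory and the communication that are needed.

Riondato, DeBrabant, Fonseca and Upfal [24] brought this approach to MapReduce. Their algorithm, PARMA, mines several independent samples and takes a vote. Their main result [24, Lemma 3] says that the output is an $\varepsilon$-approximation with probability at least $1-\delta$. It uses more than $8\ln(1/\delta)$ samples, each of at least $2d/\varepsilon^2$ transactions. A single sample of size $O(n_0)$ is also enough [25].

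Two obstacles stand in the way of a better dependence on $\varepsilon$. Independent sampling needs $\Omega(1/\varepsilon^2)$ draws to estimate even one frequency. Moreover, when $1/\varepsilon$ is polynomial in $d$, no summary of any kind is substantially smaller than a random sample [17]. Carefully chosen subsets were known to do better, but only for $\varepsilon$ exponentially small in $d$.

We show that independent sampling stops being optimal much earlier. Our algorithm, BALSA, draws samples as PARMA does and then halves them repeatedly, both before and after the shuffle. A random halving of $t$ transactions perturbs a support with variance of order $t$. We construct a halving whose variance is $O(t^{1-d^{-1/3}})$ for every itemset, whatever the number of items. It rests on a data-dependent embedding of the transactions under which every itemset is close, in mean square, to a linear function of small norm.

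Our contributions are the following.

1. We prove PARMA's guarantee with memory $O(n_0^{1-\kappa})$ for $d\ge8$, and with communication $O(p^\kappa n_0^{1-\kappa})$ when also $p\le\sqrt{n_0}$ (Theorem 1 and Corollary 1).
2. Given at least $d+\ln(1/(\varepsilon\delta))$ machines, each reducer needs to mine only $O(\varepsilon^{-2+2\kappa})+d$ transactions, against at least $2d/\varepsilon^2$ in PARMA.
3. The running time behind these bounds has a factor $4^d$. We remove it, losing a factor $O(\ln^{2/3}d)$ in $\kappa$ and using some extra memory (Theorem 2).
4. For the threshold $\theta=2\varepsilon$, we prove that no bound polynomial in $d$ lowers the exponent of $1/\varepsilon$ by $10/\log_2d$. For this threshold, large alphabets and very small $\varepsilon$, BALSA's sample size is optimal up to a logarithmic factor (Theorem 3).

## 2. PREVIOUS WORK

Chakaravarthy, Pandit and Sabharwal [9] bounded the sample size in terms of the transaction length. Riondato and Upfal [25] obtained $O(n_0)$ through the VC-dimension. Later bounds based on Rademacher averages [23, 26] adapt to the data, but they concern independent samples and remain quadratic in $1/\varepsilon$ in the worst case. Liberty, Mitzenmacher, Thaler and Ullman [17] proved that, for $d$ items and $\varepsilon\ge d^{-O(1)}$, sampling is a space-optimal sketch up to iterated logarithms. The sample of size $O(d/\varepsilon^2)$ is still the upper bound used in recent work on this problem [11].

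Discrepancy theory gives subsets of size $O_d(\varepsilon^{-2+2/(d+1)})$ for any range space of VC-dimension $d$ [20, 22]. For itemsets, our bound replaces $d$ by $d^{1/3}$ in this exponent, with a prefactor at most linear in $d$. A transaction of length $d$ contains only $2^d$ itemsets, so Banaszczyk's theorem [4, 5] gives size $2^{d/2}/\varepsilon$ up to logarithms (see also [27]). The base improves when there are only $d$ items [21]. The case $s=1$ of Theorem 1 is a distributed form of this known bound. None of these results gains more than a constant factor over sampling unless $\varepsilon\le2^{-\Omega(d)}$. Halving was also used for association rules in EASE [7], which balances the frequencies of single items.

Several of our tools are borrowed. Repeated halving in buffers is the merge-and-reduce method [1, 10], studied in the distributed setting by Huang and Yi [15]. Halving by pairs with respect to a kernel appears in [13]. Harshaw et al. [14] append an identity block to the input of the Gram–Schmidt walk, which bounds the variance by a ridge regression loss; Lemma 4 is their argument. Controlling many means at once by medians is standard [19], and so is the determinant method [18] of Section 6.

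The closest ideas to our embedding come from the study of set disjointness. Babai, Frankl and Simon [3] shrink the universe using random disjoint sets, and Lemma 6 adapts this step. Bottesch, Gavinsky and Klauck [6, §4.1] balance it against quantum search and obtain a cube root. (They also state a fourth-root protocol, whose dependence on the error is too weak for our use.) Diakonikolas, Kane and Ren [12] reach a cube root in a similar way for agnostic learning of disjunctions. Lemma 7 is a spread decomposition in the style of [2, 16]. What we add is the variance bound of Lemma 3, which depends neither on the alphabet nor on logarithmic factors, together with its consequences for mining.

## 3. DEFINITIONS

A *dataset* $\mathcal D$ is a multiset of *transactions*, which are subsets of a finite alphabet $\mathcal I$. An *itemset* is any subset of $\mathcal I$. For a list $T$ of transactions, $\sigma_T(A)$ counts those that contain $A$, and $f_T(A)=\sigma_T(A)/|T|$. The collection $\mathsf{FI}(\mathcal D,\mathcal I,\theta)$ consists of the itemsets with $f_{\mathcal D}(A)\ge\theta$, with their frequencies.

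**Definition 1** ([24]). An *$(\varepsilon_1,\varepsilon_2)$-approximation* of $\mathsf{FI}(\mathcal D,\mathcal I,\theta)$ is a set of triples $(A,f_A,\mathcal K_A)$ such that:

1. every itemset of frequency at least $\theta$ appears;
2. no itemset of frequency below $\theta-\varepsilon_1$ appears;
3. $|f_A-f_{\mathcal D}(A)|\le\varepsilon_2$, and $\mathcal K_A\subseteq[0,1]$ is an interval of length at most $2\varepsilon_2$ containing both numbers.

An *$\varepsilon$-approximation* is an $(\varepsilon,\varepsilon)$-approximation.

**Definition 2.** The *d-index* of $\mathcal D$ is the largest $d$ such that at least $d$ transactions, counted with multiplicity, have length at least $d$.

Throughout, $d\ge1$ is a known integer upper bound on the d-index. At most $d$ transactions have length greater than $d$. We call them *long* and write $\mathcal D^+$ for their multiset. Let $\mathcal D^\circ$ be $\mathcal D$ with each long transaction replaced by the empty one. All hidden constants are absolute.

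A random variable $X$ is *$V$-subgaussian* if $\mathbb Ee^{yX}\le e^{y^2V/2}$ for all real $y$. Then $\Pr(|X|>x)\le2e^{-x^2/(2V)}$, and $cX$ is $c^2V$-subgaussian. The parameters add over a sum whose terms are each subgaussian conditionally on the past. A centered Bernoulli variable is $1/4$-subgaussian.

We use two published results.

**LEMMA 1** (Gram–Schmidt walk [5, Theorem 1.3]). *Given vectors $b_1,\dots,b_k$ of Euclidean norm at most 1, a polynomial-time randomized algorithm outputs signs $x_j\in\{\pm1\}$ such that $\langle y,\sum_jx_jb_j\rangle$ is $40\|y\|^2$-subgaussian for every vector $y$.*

**LEMMA 2** ([8]; see [29, Theorem 1]). *For every integer $r\ge1$ and real $L\ge1$ there are an integer $1\le\ell\le r$ with $\ell=O(\sqrt{rL})$ and a real polynomial $Q$ of degree at most $\ell$ such that $|Q(z)-\mathbf 1[z=0]|\le e^{-L}$ for $z=0,1,\dots,r$.*

When $e^{-L}<2^{-r}$, Lemma 2 holds by exact interpolation.

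### 3.1 MapReduce

There are $p$ machines, among which the dataset is split arbitrarily. In one round, mappers emit key–value pairs, the *shuffle* groups the pairs by key, and one reducer processes each key. Before the shuffle, a *combiner* may read a mapper's output from local disk, one key at a time, and shorten it. As in [24], we measure main memory and the first shuffle in transactions, and we do not count the data structures of the sequential miner.

## 4. ALGORITHM

We present BALSA for $\mathsf{FI}(\mathcal D,\mathcal I,\theta)$, with $\varepsilon,\delta\in(0,1)$. Section 4.4 covers the other mining tasks.

### 4.1 Design

**Halving.** The algorithm is built around the following lemma, proved in Section 4.3.

**LEMMA 3.** *There is an absolute constant $C\ge1$ with the following property. Let $s\in(0,1]$ and*
$$B=C\min\{2^d,\ e^{Cds^3}\}.$$
*A randomized procedure* Halve *maps any list $T$ of an even number $t$ of transactions of length at most $d$ to a sublist $T'$ of $t/2$ transactions, so that for every itemset $A$,*
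$$2\sigma_{T'}(A)-\sigma_T(A)\quad\text{is }Bt^{1-s}\text{-subgaussian.}$$

**Trade-offs.** A larger $s$ improves the exponent and increases $B$, which stays bounded for $s=O(d^{-1/3})$. The other free parameter is the number $N$ of samples. Increasing it shrinks each sample.

**Computing the parameters.** Let $\Lambda=d+\ln(1/(\varepsilon\delta))$. Choose $s\in(0,1]$ and an odd $N\le\min\{p,\Lambda\}$, and set
$$n=\Big\lceil\frac{10^4\Lambda}{N\varepsilon^2}\Big\rceil,\qquad w=\min\big\{n,\lceil(Bn)^{1/(1+s)}\rceil\big\},\qquad k=\lceil(Bn/p)^{1/(1+s)}\rceil,$$
$$h=\max\{0,\lfloor\log_2(n/(pk))\rfloor\},\qquad H=\lfloor\log_2(n/w)\rfloor .$$
Since $pk\ge w$, we have $h\le H$. Each sample starts with $n$ transactions. It is halved $h$ times before the shuffle and $H-h$ times after it.

### 4.2 Description

**Thinning.** The procedure $\mathrm{Thin}(k,h)$ processes a stream of transactions. For $h=0$ it returns the stream unchanged. Otherwise it pads the stream with empty transactions up to the next multiple of $k2^h$, and feeds it into the first of $h$ buffers, numbered $0,\dots,h-1$, of capacity $2k$ each. Whenever a buffer is full, Halve is applied to it with fresh randomness, the $k$ survivors move to the next buffer, and the buffer is cleared. The survivors of the last buffer form the output. The padding ensures that all buffers end empty.

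**Stage 1: Sampling, Thinning and Local Mining.** The mappers draw $N$ independent samples $P_1,\dots,P_N$ from $\mathcal D^\circ$, each consisting of $n$ uniform draws with replacement. As in [24], the number of draws that fall to each mapper is generated beforehand. Each combiner applies $\mathrm{Thin}(k,h)$ to its part of $P_i$ and sends the result to reducer $i$. The long transactions are sent separately to all $N$ reducers.

Reducer $i$ applies $\mathrm{Thin}(w,H-h)$ to the combiners' outputs and obtains a list $S_i$. It sets $f_i(\emptyset)=1$ and, for $A\neq\emptyset$,
$$f_i(A)=\frac{2^H\sigma_{S_i}(A)}n+\frac{\sigma_{\mathcal D^+}(A)}{|\mathcal D|}.$$
Using any exact miner for weighted transactions, it emits $(A,f_i(A))$ for all $A$ with $f_i(A)\ge\theta-\varepsilon/2$.

**Stage 2: Aggregation.** Let $\tilde f(A)$ be the median of $f_1(A),\dots,f_N(A)$, capped at 1. An itemset is emitted at least $(N+1)/2$ times exactly when $\tilde f(A)\ge\theta-\varepsilon/2$. In that case the median is the $(N+1)/2$-th largest emitted value, and the reducer for $A$ outputs
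$$\big(A,\ \tilde f(A),\ [\tilde f(A)-\varepsilon/2,\tilde f(A)+\varepsilon/2]\cap[0,1]\big).$$
For $N=1$ this stage needs no second round.

### 4.3 Analysis

**THEOREM 1.** *With probability at least $1-\delta$, we have $|\tilde f(A)-f_{\mathcal D}(A)|\le\varepsilon/2$ for all itemsets $A$, and the output of BALSA is an $(\varepsilon,\varepsilon/2)$-approximation of $\mathsf{FI}(\mathcal D,\mathcal I,\theta)$. In every execution:*

1. *each reducer mines at most $6w+d$ transactions;*
2. *each machine holds $O(w\log(2+n/w)+d)$ transactions in memory;*
3. *the first shuffle carries at most $N\big(\min\{n,\ 8(Bnp^s)^{1/(1+s)}\}+d\big)$ transactions.*

PROOF. *Resources.* Fix one sample. If $h\ge1$, the padded inputs of the combiners have total length at most $n+pk2^h\le2n$. Their outputs have total length at most $2n/2^h\le\min\{n,4pk\}$. If $h=0$, the outputs have total length $n<2pk$. When $Bn\ge p$ we have $4pk\le8(Bnp^s)^{1/(1+s)}$, and when $Bn<p$ we have $n\le(Bnp^s)^{1/(1+s)}$. This proves item 3.

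After padding, the reducer's stream has length at most $2n/2^h+w2^{H-h}\le3n/2^h$. Hence $|S_i|\le3n/2^H<6w$, which is item 1. A machine uses at most $H$ buffers, and $k\le w$ whenever $h\ge1$. This gives item 2.

*Error of thinning.* Fix $A\ne\emptyset$, whose support is unaffected by padding. Run $\mathrm{Thin}(k,h)$ on a stream of padded length $m$. The quantity $2^h\sigma_{\rm out}(A)-\sigma_{\rm in}(A)$ is the sum of the errors of all halvings, those in buffer $j$ being multiplied by $2^j$. Buffer $j$ is halved $m/(2^{j+1}k)$ times. By Lemma 3, the sum is subgaussian with parameter
$$\sum_{j<h}4^j\,\frac m{2^{j+1}k}\,B(2k)^{1-s}\le m2^hBk^{-s}.\tag{1}$$

Condition on the draws. If $h\ge1$, then $2^h\le n/(pk)$, so by (1) the combiners together contribute at most $2n\cdot Bn/(pk^{1+s})\le2n$. If $H>h$, then $w<n$, so $w^{1+s}\ge Bn$. The reducer's error is multiplied by $2^h$ and therefore contributes at most
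$$4^h\cdot\frac{3n}{2^h}\cdot2^{H-h}Bw^{-s}\le3n\cdot\frac{Bn}{w^{1+s}}\le3n .$$
A call with no buffers contributes nothing. Thus $2^H\sigma_{S_i}(A)-\sigma_{P_i}(A)$ is conditionally $5n$-subgaussian.

*One itemset.* Now fix the value of just one of the $Nn$ draws. We have
$$n\big(f_i(A)-f_{\mathcal D}(A)\big)=\big(2^H\sigma_{S_i}(A)-\sigma_{P_i}(A)\big)+\big(\sigma_{P_i}(A)-nf_{\mathcal D^\circ}(A)\big).$$
This is a $6n$-subgaussian variable plus a constant of absolute value at most 1. Since $\varepsilon n/4\ge1$, the error of $f_i(A)$ exceeds $\varepsilon/2$ with probability at most $2e^{-\varepsilon^2n/192}$.

Call $A$ *bad* if $|\tilde f(A)-f_{\mathcal D}(A)|>\varepsilon/2$. This requires more than half of the $N$ independent estimates to err by more than $\varepsilon/2$. So, whatever the value of the fixed draw, $A$ is bad with probability at most
$$2^N\big(2e^{-\varepsilon^2n/192}\big)^{N/2}\le3^\Lambda e^{-26\Lambda}\le e^{-24\Lambda}.\tag{2}$$

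*All itemsets.* If $A$ lies in no drawn transaction and $f_{\mathcal D^\circ}(A)\le\varepsilon/2$, then every $f_i(A)$ errs by at most $\varepsilon/2$, so $A$ is not bad. Since $\sum_Af_{\mathcal D^\circ}(A)\le2^d$, at most $2^{d+1}/\varepsilon$ itemsets have $f_{\mathcal D^\circ}(A)>\varepsilon/2$. We apply (2) to each of them. For each of the $Nn$ draws, we also condition on its value and apply (2) to its at most $2^d$ subsets. Some itemset is bad with probability at most
$$\big(2^{d+1}/\varepsilon+Nn2^d\big)e^{-24\Lambda}\le e^{12\Lambda}e^{-24\Lambda}\le\delta/2.\tag{3}$$
Here we used that the factor in parentheses is at most $10003\Lambda\cdot2^d\varepsilon^{-2}\le e^{10\Lambda}e^{2\Lambda}$. When no itemset is bad, thresholding $\tilde f$ at $\theta-\varepsilon/2$ gives the three properties of Definition 1. □

For comparison, PARMA requires $x-\sqrt{2x\ln(1/\delta)}\ge N/2+1$ for a number $x\le N$ [24, Constraint (4)]. This forces $N>8\ln(1/\delta)$, so its samples contain more than $16d\ln(1/\delta)/\varepsilon^2$ transactions in total. Like [24], we give no bound on the second shuffle, which consists of locally frequent itemsets. It is absent for $N=1$.

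**COROLLARY 1.** *Let $n_0=(d+\ln(1/\delta))/\varepsilon^2$ and $\kappa=1/(1+d^{1/3})$.*

*(a) Let $d\ge8$, $N=1$ and $s=2d^{-1/3}$. Then BALSA uses one round and memory $O(n_0^{1-\kappa})$. If $p\le\sqrt{n_0}$, it shuffles $O(p^\kappa n_0^{1-\kappa})$ transactions.*

*(b) Let $p\ge\Lambda$ and $s=d^{-1/3}$, and let $N$ be the largest odd integer not exceeding $\Lambda$. Then each reducer mines $O(\varepsilon^{-2+2\kappa})+d$ transactions.*

PROOF. In both cases $B=O(1)$. In (b), $n=O(\varepsilon^{-2})$ and $1/(1+s)=1-\kappa$.

For (a), put $x=s\ln n_0$. Since $\ln(1/\varepsilon)/d\le x$, we have $n=O((1+x)n_0)$. Since $n/w\le n^s$, we have $\log(2+n/w)=O(1+x)$. Furthermore,
$$1-\kappa=\frac1{1+s/2}\ge\frac1{1+s}+\frac s6 .$$
Apart from the additive $d$, the memory is therefore $O((1+x)^2e^{-x/6}n_0^{1-\kappa})$. As $n_0/p\ge\sqrt{n_0}$, the shuffle is $O((1+x)e^{-x/12}p(n_0/p)^{1-\kappa})$. The factors involving $x$ are bounded. Finally $d=O(n_0^{1-\kappa})$, because $d\le n_0$ and $d^\kappa=O(1)$. □

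Optimizing $s$ gives more. If $n\le4^d$, the choice $s=\sqrt{\ln n/(2Cd)}$ makes $B\le Cn^{s/2}$, and so
$$w=O(n)\cdot\exp\big(-\Omega((\ln n)^{3/2}/\sqrt d)\big).$$
For every $n$, the choice $s=1$ gives $w=O(2^{d/2}\sqrt n)$.

**Construction of Halve.** It remains to prove Lemma 3. Fix its list $T=(\tau_1,\dots,\tau_t)$, and treat repeated transactions as distinct members. An *embedding* $\Phi$ assigns to each member a Euclidean vector of norm at most 1. It has *cost* at most $V$ if every itemset $A$ has a vector $u_A$ with
$$\|u_A\|^2+\sum_{\tau\in T}\big(\mathbf 1[A\subseteq\tau]-\langle u_A,\Phi(\tau)\rangle\big)^2\le V .$$

**LEMMA 4.** *An embedding of cost at most $V$ yields a halving for which $2\sigma_{T'}(A)-\sigma_T(A)$ is $320V$-subgaussian for every $A$.*

PROOF. Let $v_i=(\Phi(\tau_i),e_i)$, where $e_1,\dots,e_t$ is the standard basis of $\mathbb R^t$. The vectors $b_j=(v_{2j-1}-v_{2j})/\sqrt8$ have norm at most 1. Apply Lemma 1 to them. Keep $\tau_{2j-1}$ if $x_j=1$, and keep $\tau_{2j}$ otherwise.

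Let $y_A$ consist of $u_A$ followed by the $t$ residuals $\mathbf 1[A\subseteq\tau_i]-\langle u_A,\Phi(\tau_i)\rangle$. Then $\|y_A\|^2\le V$ and $\langle y_A,v_i\rangle=\mathbf 1[A\subseteq\tau_i]$. Hence $2\sigma_{T'}(A)-\sigma_T(A)=\sqrt8\,\langle y_A,\sum_jx_jb_j\rangle$. □

We will reduce the test $A\subseteq\tau$ to a disjointness test between two small sets. For the next four lemmas, fix $L\ge1$ and positive integers $J,r$ with $Jr\ge d$. Let $\eta=e^{-L}$, take $\ell$ and $Q$ from Lemma 2, and put $\beta=\ell/r$.

For $|Y|\le r$, define a vector $\psi(Y)$, with coordinates indexed by itemsets $S$, by
$$\psi(Y)_S=(1+\beta)^{-r/2}\beta^{|S|/2}\,\mathbf 1[S\subseteq Y].$$
Then $\langle\psi(Y),\psi(Y')\rangle=(1+\beta)^{|Y\cap Y'|-r}$, and in particular $\|\psi(Y)\|\le1$.

**LEMMA 5.** *Let $\rho\ge1$. Every itemset $X$ with $|X|\le\rho r$ has a vector $u(X)$ such that $\|u(X)\|^2\le4(144e^4\rho)^\ell$ and*
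$$\big|\langle u(X),\psi(Y)\rangle-\mathbf 1[X\cap Y=\emptyset]\big|\le\eta\qquad\text{whenever }|Y|\le r .$$

PROOF. Let $b=\lfloor r/\ell\rfloor\ge r/(2\ell)$. We have $|Q|\le2$ at the nodes $0,b,\dots,\ell b$. For complex $|z|\le2r$, Lagrange interpolation gives
$$|Q(z)|\le2\sum_{i=0}^\ell\frac{(3r)^\ell}{b^\ell\, i!\,(\ell-i)!}\le\frac{2(12\ell)^\ell}{\ell!}\le2(12e)^\ell .$$
Write $Q(z)=\sum_{j\le\ell}c_j\binom zj$. The coefficient $c_j$ is the $j$-th forward difference of $Q$ at 0, so it equals $Q^{(j)}(\xi)$ for some $\xi\in[0,j]$. Cauchy's estimate on the circle of radius $r$ around $\xi$ gives
$$|c_j|\le2(12e)^\ell\,j!/r^j\le2(12e)^\ell\beta^j .$$

Set $u(X)_S=(1+\beta)^{r/2}c_{|S|}\beta^{-|S|/2}$ for $S\subseteq X$ with $|S|\le\ell$, and set all other coordinates to zero. Then $\langle u(X),\psi(Y)\rangle=Q(|X\cap Y|)$, which gives the error bound. Since $(1+\beta)^r\le e^\ell$,
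$$\|u(X)\|^2\le4e^\ell(12e)^{2\ell}\sum_{j\le\ell}\binom{|X|}j\beta^j .$$
The last sum is at most $\rho^\ell(1+\beta/\rho)^{|X|}\le(e\rho)^\ell$. □

The next lemma makes the transaction's side of the test small. Call $E$ an *envelope* of $A$ if $A\subseteq E$ and at most $\eta t$ members $\tau$ of $T$ satisfy both $A\subseteq\tau$ and $|E\setminus\tau|>r$. Let $\pi_0$ be the distribution of the intersection of $J$ independent uniform members of $T$.

**LEMMA 6.** *If $\sigma_T(A)\ge\eta t$, then the envelopes of $A$ have $\pi_0$-probability at least $\eta^J$.*

PROOF. Let $E_i$ be the intersection of the first $i$ draws. Call the $i$-th draw $\tau$ *successful* if it contains $A$ and one of the following holds: $i=1$; $E_{i-1}$ is an envelope of $A$; or $|E_{i-1}\setminus\tau|>r$. Given any history of successes, the next draw succeeds with probability at least $\eta$. This follows from the hypothesis if $i=1$ or $E_{i-1}$ is an envelope, and from the definition of an envelope otherwise. So all $J$ draws succeed with probability at least $\eta^J$.

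Suppose that they do, and that $E_J$ is not an envelope. A subset of an envelope that contains $A$ is again an envelope, so no $E_i$ is one. Each draw after the first then removed more than $r$ items, and $|E_J|\le d-(J-1)r\le r$. But a superset of $A$ with at most $r$ items is an envelope, a contradiction. □

The itemset's side is made small by grouping the transactions.

**LEMMA 7.** *There are disjoint groups $G_1,\dots,G_M\subseteq T$, with $M\le e^{2LJ}$, and itemsets $Z_1,\dots,Z_M$ such that:*

1. *at most $\eta t$ members of $T$ lie in no group;*
2. *every member of $G_i$ contains $Z_i$;*
3. *$\sigma_{G_i}(A)\le\eta|G_i|$ whenever $|A\setminus Z_i|>r$.*

PROOF. Start with $R=T$. While $|R|>\eta t$, choose $Z$ maximizing $e^{L|Z|/r}\sigma_R(Z)$, and move the members of $R$ that contain $Z$ into a new group $G$.

The maximizer has positive support, so $|Z|\le d$. Comparing $Z$ with $\emptyset$ gives $|G|\ge e^{-Ld/r}|R|\ge e^{-LJ}|R|$. The process therefore stops within $\lceil Le^{LJ}\rceil\le e^{2LJ}$ steps. Comparing $Z$ with $A\cup Z$ gives $\sigma_G(A)=\sigma_R(A\cup Z)\le e^{-L|A\setminus Z|/r}|G|$. □

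Call a distribution $\pi$ on itemsets *adequate* if it gives probability at least $\eta^J/2$ to the envelopes of each $A$ with $\sigma_T(A)\ge\eta t$. By Lemma 6, $\pi_0$ is adequate. Given $\pi$ and the groups, define an embedding with one block of coordinates for each pair $(i,E)$:
$$\Phi(\tau)_{i,E}=\begin{cases}\sqrt{\pi(E)}\ \psi(E\setminus\tau)&\text{if }\tau\in G_i\text{ and }|E\setminus\tau|\le r,\\0&\text{otherwise.}\end{cases}\tag{4}$$
The groups are disjoint, so $\|\Phi(\tau)\|\le1$. The *ungrouped* variant, needed in Section 5, uses (4) with the single group $G_1=T$ and $Z_1=\emptyset$.

**LEMMA 8.** *If $\pi$ is adequate, the embedding (4) has cost at most*
$$4\eta t+\exp\big(O(LJ+\sqrt{rL}\,)\big).$$
*The ungrouped variant has cost at most $4\eta t+\exp\big(O(LJ+\sqrt{rL}\,\ln(2J))\big)$.*

PROOF. If $\sigma_T(A)<\eta t$, take $u_A=0$. Otherwise $|A|\le d$, and the set $\mathcal E$ of envelopes of $A$ has probability $P=\pi(\mathcal E)\ge\eta^J/2$. Let $\rho=1$ in the grouped variant and $\rho=J$ in the ungrouped one. Define
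$$(u_A)_{i,E}=\frac{\sqrt{\pi(E)}}P\,u(A\setminus Z_i)\qquad\text{if }E\in\mathcal E\text{ and }|A\setminus Z_i|\le\rho r,$$
and let the other blocks be zero. By Lemma 5,
$$\|u_A\|^2\le\frac MP\cdot4(144e^4\rho)^\ell\le8e^{3LJ}(144e^4\rho)^\ell ,$$
which is the second term of the claimed cost.

Fix $E\in\mathcal E$. Call $\tau$ *active* if $|E\setminus\tau|\le r$ and $\tau$ lies in a group $G_i$ with $|A\setminus Z_i|\le\rho r$. Put $g_E(\tau)=\langle u(A\setminus Z_i),\psi(E\setminus\tau)\rangle$ for active $\tau$, and $g_E(\tau)=0$ otherwise. For active $\tau$, the inclusions $A\subseteq E$ and $Z_i\subseteq\tau$ give
$$(A\setminus Z_i)\cap(E\setminus\tau)=A\setminus\tau .$$
So $g_E(\tau)$ is within $\eta$ of $\mathbf 1[A\subseteq\tau]$.

An inactive $\tau$ has error 1 if it contains $A$, and error 0 otherwise. The inactive members containing $A$ are of three kinds, each numbering at most $\eta t$:

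- those with $|E\setminus\tau|>r$, because $E$ is an envelope;
- those in no group, by Lemma 7(1);
- those in groups with $|A\setminus Z_i|>\rho r$, by Lemma 7(3).

The last two kinds do not occur in the ungrouped variant, where $|A|\le d\le\rho r$. Hence $\sum_\tau(\mathbf 1[A\subseteq\tau]-g_E(\tau))^2\le4\eta t$.

Finally, $\langle u_A,\Phi(\tau)\rangle=\sum_{E\in\mathcal E}(\pi(E)/P)\,g_E(\tau)$ is an average of the $g_E(\tau)$. By convexity it satisfies the same bound. □

PROOF OF LEMMA 3. We treat both variants together. Put $\lambda=1$ for the grouped one and $\lambda=\ln(e/s)$ for the ungrouped one. We prove the lemma with
$$B=C\min\{2^d,\ e^{Cds^3\lambda^2}\}.\tag{5}$$

The *exact embedding* $\Phi(\tau)_S=2^{-d/2}\mathbf 1[S\subseteq\tau]$ has cost at most $2^d$: take for $u_A$ the $A$-th basis vector multiplied by $2^{d/2}$. With Lemma 4, this gives the first term of the minimum. For the second term, let $a\le1/4$ be a small positive absolute constant. We bound the cost in three cases.

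*Case 1: $s\ge a$.* The exact embedding has cost at most $2^d\le e^{ds^3/a^3}$.

*Case 2: $s<a$ and $s\ln t\le1+ds^3\lambda^2/a^3$.* The zero embedding has cost at most $t\le e^{1+ds^3\lambda^2/a^3}\,t^{1-s}$.

*Case 3: otherwise.* Use (4) with $\pi=\pi_0$ and
$$L=s\ln t>1,\qquad J=\lceil a/s\rceil\le2a/s,\qquad r=\lceil d/J\rceil\le1+ds/a .$$
Then $\eta t=t^{1-s}$, $LJ\le2a\ln t$ and $\ln(2J)\le\ln(e/s)$. In this case $s\ln t>1$ and $ds^2\lambda^2/a<a^2\ln t$, so
$$\lambda^2rL\le\lambda^2s\ln t+\frac{ds^2\lambda^2}a\ln t\le\big((\lambda s)^2+a^2\big)\ln^2t .$$
Also $\lambda s\le a\ln(e/a)$, because $x\ln(e/x)$ increases on $(0,1]$. The exponent in Lemma 8 is thus $O(a\ln(e/a))\ln t$. Fix $a$ so small that this is at most $\frac12\ln t$. The cost is then at most $4t^{1-s}+\sqrt t\le5t^{1-s}$.

In each case Lemma 4 gives (5) for a large enough absolute constant $C$. □

### 4.4 Top-K Frequent Itemsets And Association Rules

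Take $N=1$ and run the sampling and thinning with accuracy $2\alpha$ in place of $\varepsilon$. With probability at least $1-\delta$, the reducer knows every frequency to within $\alpha$. Its estimate $\tilde f$ does not increase when items are added.

For the top-$K$ task, let $\alpha=\varepsilon/4$ and let $g$ be the $K$-th largest estimate. It is within $\alpha$ of the $K$-th largest frequency $f^{(K)}$. The itemsets with $\tilde f(A)\ge g-2\alpha$ include all those of frequency at least $f^{(K)}$, and none of frequency below $f^{(K)}-\varepsilon$.

A rule $A\Rightarrow A'$ has frequency $f_{\mathcal D}(A\cup A')$ and confidence $c=f_{\mathcal D}(A\cup A')/f_{\mathcal D}(A)$. Let $\alpha=\varepsilon\theta/8$. If $\tilde f(A\cup A')\ge\theta-\alpha$, the estimated confidence $\tilde c$ satisfies
$$|\tilde c-c|=\frac{|\tilde f(A\cup A')-c\tilde f(A)|}{\tilde f(A)}\le\frac{2\alpha}{\theta-\alpha}\le\frac\varepsilon2 .$$
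Given a confidence threshold $\gamma$, output those of these rules that have $\tilde c\ge\gamma-\varepsilon/2$. Every rule that meets both thresholds is output, and no output rule misses either by more than $\varepsilon$. This improves the exponent of $1/\varepsilon$, but its dependence on $\theta$ can be worse than that of the relative-error bound in [24, Lemma 2].

## 5. IMPLEMENTATION

We count operations in exact real arithmetic. The embeddings have very many coordinates, but they never need to be written down. Each of the at most $t/2$ steps of the Gram–Schmidt walk solves a linear system in a principal submatrix of the Gram matrix of the $b_j$ [5, §2]. The identity block makes this matrix positive definite. Conjugate gradients therefore solves each system exactly with $O(t)$ stored numbers and $O(t^3)$ evaluations of inner products.

For the exact embedding, $\langle\Phi(\tau),\Phi(\tau')\rangle=2^{|\tau\cap\tau'|-d}$. For (4), the inner product is zero unless $\tau$ and $\tau'$ share a group, and then it equals
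$$\sum_{E:\ |E\setminus\tau|\le r,\ |E\setminus\tau'|\le r}\pi(E)\,(1+\beta)^{|E\setminus(\tau\cup\tau')|-r}.\tag{6}$$
Möbius inversion gives $\pi_0(E)=\sum_{F\supseteq E}(-1)^{|F\setminus E|}f_T(F)^J$. Here and in Lemma 7, only the at most $t2^d$ subsets of members of $T$ matter, and they can be enumerated without being stored. So Halve takes $4^d\,\mathrm{poly}(t,d)$ operations and stores $O(t)$ itemsets and numbers. The exponential factor can be removed.

**THEOREM 2.** *Theorem 1 also holds with $B=C\min\{2^d,\ e^{Cds^3\ln^2(e/s)}\}$ for a variant of BALSA whose thinning takes $\mathrm{poly}(\Lambda/\varepsilon)$ operations and stores $O(\Lambda\sqrt w)$ additional itemsets per machine.*

PROOF. Use the ungrouped variant, for which (5) gives the stated $B$. In Case 3, replace $\pi_0$ by the empirical distribution $\pi$ of $\lceil240\Lambda\sqrt t\,\rceil$ independent draws from $\pi_0$. Then (6) has polynomially many terms.

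In Case 3 we have $\eta^J\ge t^{-2a}\ge t^{-1/2}$. By Lemma 6 and the Chernoff bound, $\pi$ violates adequacy for a given $A$ with probability at most $e^{-30\Lambda}$. Each call to Halve involves at most $t2^d\le n2^d$ itemsets of positive support, and there are at most $5Nn$ calls. Recall from (3) that $Nn2^d\le e^{12\Lambda}$. So some call has an inadequate $\pi$ with probability at most $5e^{24\Lambda}e^{-30\Lambda}\le\delta/2$.

Consider the idealized algorithm that switches to $\pi_0$ whenever $\pi$ is inadequate. Lemma 8 applies to each of its calls, so by (3) it fails with probability at most $\delta/2$. The actual algorithm differs from it with probability at most $\delta/2$. □

For $d\ge8$, the choice $s=(d\ln^2d)^{-1/3}$ keeps $B$ bounded. With $N=1$, the calculation in Corollary 1(a) then gives a mined sample of size $O(n_0^{1-\kappa'})$, where $\kappa'=s/(2+s)$.

## 6. LOWER BOUNDS

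We now ask how much further the sample could shrink. A *summary* is a possibly randomized encoding of the dataset from which an $\varepsilon$-approximation of $\mathsf{FI}(\mathcal D,\mathcal I,2\varepsilon)$ can be recovered with probability at least $1/2$. It must work for every dataset with transactions of length at most $d$ over a sufficiently large alphabet. Its *size* is its worst-case length in bits. If the encoding is a multiset of transactions of $\mathcal D$, possibly with empty ones added, we may count transactions instead. The bounds hold for both measures.

**THEOREM 3.** *Let $d\ge2$.*

*(a) If $\varepsilon\le(d+1)^{-d}/64$, every summary has size $\Omega(2^{d/2}d^{-1/4}/\varepsilon)$.*

*(b) For some $\varepsilon=\varepsilon(d)$, every summary has size $\Omega\big(2^{\sqrt d/2}\,\varepsilon^{-2+10/\log_2d}\big)$.*

PROOF. For integers $1\le j\le d$ and $v\ge d+j$, put
$$b=\binom vj,\qquad\Delta^2=\frac be\binom{v-2j}{d-j}\Big/\binom vd .$$
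We first show that the size is at least $\Delta/(64\varepsilon)$ whenever $\varepsilon\le\Delta/(32b)$.

*A large determinant.* Let $W$ be the inclusion matrix of the $j$-subsets (rows) in the $d$-subsets (columns) of $v$ items. We use a classical identity (cf. [28]). If $|A\cap A'|=i$, then
$$(WW^{\mathsf T})_{A,A'}=\binom{v-2j+i}{v-d}=\sum_{m=0}^j\binom{v-2j}{v-d-m}\binom im .$$
For each $m$, the matrix with entries $\binom{|A\cap A'|}m$ is a Gram matrix, and for $m=j$ it is the identity. So every eigenvalue of $WW^{\mathsf T}$ is at least $\binom{v-2j}{d-j}$. By Cauchy–Binet, $\det(WW^{\mathsf T})$ is a sum of at most $(e\binom vd/b)^b$ squared minors of order $b$. One of these minors therefore has absolute value at least $\Delta^b$.

*Packing.* Take $\lfloor\Delta/(32\varepsilon b)\rfloor$ copies of this submatrix on disjoint sets of items. We obtain $\nu$ itemsets and $\nu$ transactions, where $\Delta/(64\varepsilon)\le\nu\le\Delta/(32\varepsilon)$, whose inclusion matrix $U$ has $|\det U|\ge\Delta^\nu$.

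Each rational $x\in[0,1/\nu]^\nu$ defines a dataset in which transaction $i$ makes up a fraction $x_i$ and all remaining transactions are empty. The frequencies of our itemsets form the vector $Ux$. The image of the cube under $U$ has volume at least $(\Delta/\nu)^\nu\ge(32\varepsilon)^\nu$.

Choose a maximal family of such frequency vectors at pairwise $\ell_\infty$-distance greater than $2\varepsilon$. The closed cubes of side $4\varepsilon$ centered at them cover the image, so the family has at least $8^\nu$ members. By taking a common denominator, their datasets can be given the same size.

An $\varepsilon$-approximation at threshold $2\varepsilon$ determines every frequency to within $\varepsilon$: use the reported estimate if there is one, and the value $\varepsilon$ otherwise. It thus identifies the member of the family. A summary that succeeds with probability $1/2$ must then have at least $8^\nu/2$ possible values. There are fewer than $2^{y+1}$ strings of at most $y$ bits. There are at most $\binom{y+\nu+1}{\nu+1}\le2^{y+\nu}$ multisets of at most $y$ of our $\nu+1$ transactions. In both cases $y\ge\nu$, as claimed.

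*Part (a).* Take $j=\lfloor d/2\rfloor$ and $v=d^2+d$. Since $\binom vj\binom{v-j}{d-j}=\binom vd\binom dj$,
$$e\Delta^2=\binom dj\frac{\binom{v-2j}{d-j}}{\binom{v-j}{d-j}}\ge\binom dj\Big(1-\frac{j(d-j)}{v-j}\Big)\ge\frac34\binom dj .$$
The first inequality is a union bound, as the ratio is the probability that a random $(d-j)$-subset of $v-j$ points avoids $j$ given points. So $\Delta\ge1/2$ and $\Delta=\Omega(2^{d/2}d^{-1/4})$. Also $b\le(d+1)^d$, so the condition on $\varepsilon$ holds.

*Part (b).* Take $j=\lfloor\sqrt d\rfloor$, $v=2d$ and $\varepsilon=\Delta/(32b)$. The size is at least $b/2$. From $\binom{2m}m\le4\binom{2m-2}{m-1}$ we get $4^{-j}b/e\le\Delta^2\le b$, and hence $b\le\varepsilon^{-2}\le1024e\,4^jb$. Since $b\ge(2d/j)^j\ge d^{j/2}$, we have $\varepsilon^{10/\log_2d}\le2^{-5j/2}$. Therefore $\varepsilon^{-2+10/\log_2d}\le1024e\,2^{-j/2}b$. □

With $N=s=1$ and constant $\delta$, BALSA mines $O(2^{d/2}\sqrt{d+\ln(1/\varepsilon)}/\varepsilon)$ transactions. In the setting of part (a), this is optimal up to a factor $O(\ln^{3/4}(1/\varepsilon))$.

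## 7. CONCLUSIONS

BALSA delivers the guarantee of PARMA while lowering the exponent of $1/\varepsilon$ in the size of the mined sample from $2$ to $2-2/(1+d^{1/3})$, with a prefactor at most linear in $d$ and no dependence on the alphabet. The gain is in memory, communication and the input to the miner; the mappers still draw $\Theta(\Lambda/\varepsilon^2)$ transactions. The results are asymptotic. We have not optimized the constants or run experiments.

We have not determined the best exponent. For bounds polynomial in $d$, the largest possible reduction lies between $2/(1+d^{1/3})$ and $O(1/\log d)$. Any improvement of Lemma 3 would carry over directly to Theorem 1.
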